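# The Optimal Learning Curve of Over-the-Air Federated Learning for High-Dimensional Generalized Linear Models with Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest error that over-the-air federated learning can attain after every round, as a function of the received signal-to-noise ratios (SNRs). The setting is a generalized linear model with Gaussian features and a known, regular label law. The dimension and batch sizes grow proportionally, and the number of rounds is fixed. Gradients are evaluated at the broadcast models. The scheme is otherwise arbitrary: it may use nonlinear codes, memory, feedback, and data-dependent power control. We prove that a round with received SNR $S$ closes at most the fraction $S/(1+S)$ of the gap between the optimal current error and an explicit state-evolution value. An uncoded algorithm meets this bound in every round, for any nonzero channel gains and any division of the data among the devices. For full batches, we deduce lower bounds on the transmit energy, including an explicit energy-latency trade-off. These are exact when every device can form the aggregate gradient. For disjoint datasets of equal size, they are met up to an explicit factor.**

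## I. Introduction

In over-the-air federated learning, the devices transmit their gradients simultaneously and the wireless channel adds them. The transmit powers then determine how fast the model improves and how much energy training consumes.

In [1], [2], the powers are chosen to minimize an upper bound on the optimality gap. The bound of Adhikary and Mehta [1] is a recursion with a contraction factor and an additive error floor. They minimize the floor at a prescribed effective learning rate. However, a bound for one algorithm cannot tell how much of the trade-off between speed, floor, and energy is unavoidable. We ask for the best recursion that any scheme can obey.

Minimax lower bounds for optimization and estimation over Gaussian channels appear in [3]–[5]. They identify orders of growth rather than exact errors. In [6], an optimal contraction factor is found within a class of quantized methods, for one worker that chooses its own evaluation points. For an ideal link, Bayes approximate message passing (AMP) is optimal after every iteration among first-order methods with Lipschitz updates [7], [8]. This does not cover channel codes. In [9], quantization rates are optimized within one AMP architecture, under an assumed state evolution. To our knowledge, the optimal learning curve over a noisy uplink has not been determined before.

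### A. Contributions

Our results hold for generalized linear models with Gaussian features and regular label laws, in the proportional high-dimensional limit. The number of rounds is fixed, and gradients are evaluated at the broadcast models.

- We derive a scalar recursion that lower bounds the error of every scheme, given its realized received SNRs. It covers mini-batches, arbitrary fading, and non-convex losses.
- We present an uncoded and causal algorithm that attains the recursion. Thus, at given received SNRs, neither coding nor cooperation among the devices can lower the error.
- For full batches, we lower bound the transmit energy under a deadline and under causal channel knowledge. The bounds are exact if every device can form the aggregate gradient. For disjoint datasets, we obtain the transmit energy only up to a factor.

The algorithm combines generalized AMP [10], feedback refinement in the manner of Schalkwijk and Kailath [11], and stored per-sample derivatives [12]. The converse uses the orthogonalization idea of [8], Gaussian conditioning [13], and a high-probability form of the sequential rate-distortion bound of [14].

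### B. Organization and Notations

The model is in Section II, the converse in Section III, and the algorithm and energy results in Section IV. Section V treats linear regression, and Section VI concludes.

*Notations:* Vectors are in bold font. $\mathcal N(\cdot\,;\boldsymbol\mu,\boldsymbol\Sigma)$ is a Gaussian density. The symbols $o_P$ and $O_P$ refer to the limit $M\to\infty$ in probability, and to the Euclidean norm for vectors. We write $\simeq$ for equality up to $o_P(1)$.

## II. System Model

There are $K$ devices and $N$ rounds. The parameter $\boldsymbol w^*$ is uniform on the unit sphere of $\mathbb R^M$. The features $\boldsymbol x_i$ are independent standard Gaussian vectors, independent of $\boldsymbol w^*$. The real label $\tau_i$ is drawn from a known density or mass function $Q(\cdot\mid y_i)$, where

$$y_i=\boldsymbol x_i^T\boldsymbol w^*+\sigma_0\nu_i,\tag{1}$$

$\sigma_0>0$, and the $\nu_i$ are independent standard Gaussians.

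The batches are selected independently of the data, and we condition on them. Samples that belong to the same device and are used in the same rounds form a *group*. Group $j$ has $D_j$ samples, feature matrix $\boldsymbol X_j$, and label vector $\boldsymbol\tau_j$. Let $t_j(n)$ be the last round up to $n$ in which it is used. We speak of *full batches* if every group is used in every round.

### A. Over-the-Air Gradient Schemes

Round $n$ has three steps.

1. The server broadcasts a model $\boldsymbol w(n)$. It is a function of the signals received so far and of an independent random seed.
2. The devices compute the predictions $\boldsymbol X_j\boldsymbol w(n)$. For each group used in this round, they compute one *gradient* $\boldsymbol X_j^T\boldsymbol u$, with coefficients $\boldsymbol u$ of their choice. The gradient of any loss of the form $\sum_i f(\boldsymbol x_i^T\boldsymbol w,\tau_i)$ is of this type. The features are accessed in no other way.
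3. Device $k$ transmits $\boldsymbol s_k(n)\in\mathbb R^M$ over a channel with gain $h_k(n)>0$ after phase compensation.

The received signal and the received SNR are

$$\boldsymbol r(n)=\sum_k h_k(n)\boldsymbol s_k(n)+\boldsymbol\rho(n),\qquad S(n)=\frac{\big\|\sum_k h_k(n)\boldsymbol s_k(n)\big\|^2}{M\sigma^2},\tag{2}$$

where $\boldsymbol\rho(n)$ is independent Gaussian noise with covariance $\sigma^2\boldsymbol I_M$. The output is $\boldsymbol w(N)$.

The *history* consists of the seed, all labels, and all predictions, gradients, and received signals so far. A *scheme* may choose $\boldsymbol u$ and $\boldsymbol s_k(n)$ as arbitrary measurable functions of the history. It may depend on $M$ and on the entire sequence of gains. Thus, the converse grants the devices perfect feedback and full cooperation.

## III. Convergence Analysis

For $\varepsilon\in[0,1]$, define the score

$$\psi(\tau,m;\varepsilon)=\frac{\partial}{\partial m}\ln\int Q(\tau\mid y)\,\mathcal N(y;m,\varepsilon+\sigma_0^2)\,dy.\tag{3}$$

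We make two assumptions.

1) *Proportional regime:* $K$, $N$, and the usage pattern of the groups are fixed, and $D_j/M\to\lambda_j>0$. We write $\lambda=\sum_j\lambda_j$.

2) *Regular labels:* $\sup_yQ(\tau\mid y)<\infty$ for each $\tau$, and $\mathbb E[\tau^2]<\infty$. Uniformly in $\varepsilon$, the score is Lipschitz in $m$ and $|\psi(\tau,0;\varepsilon)|\le C(1+|\tau|)$.

Linear regression with Gaussian noise qualifies, by splitting the noise between $\sigma_0$ and $Q$. So does probit classification, with or without random label flips.

Let $B$ be a standard Brownian motion, $y=B_{1+\sigma_0^2}$, and $\tau\sim Q(\cdot\mid y)$. Set $\psi_\varepsilon=\psi(\tau,B_{1-\varepsilon};\varepsilon)$. Then $\mathcal I(\varepsilon)=\mathbb E[\psi_\varepsilon^2]$ is the Fisher information that a label carries about a prediction whose error is $\varepsilon$.

**Lemma 1:** $\mathcal I$ is continuous, non-increasing, and at most $1/\sigma_0^2$. For $\varepsilon'\le\varepsilon$,

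$$\mathbb E[\psi_\varepsilon\psi_{\varepsilon'}]=\mathcal I(\varepsilon),\qquad \mathbb E[B_{1-\varepsilon}\psi_\varepsilon]=0,\qquad \mathbb E[B_1\psi_\varepsilon]=\varepsilon\,\mathcal I(\varepsilon).$$

*Proof:* The proof is given in Appendix A. ■

Given the SNRs, let $\varepsilon(0)=1$ and

$$J(n)=\sum_j\lambda_j\,\mathcal I\big(\varepsilon(t_j(n))\big),\qquad \Phi(n)=\frac1{1+J(n)},\tag{4}$$

$$\varepsilon(n+1)=\varepsilon(n)-\frac{S(n)}{1+S(n)}\big(\varepsilon(n)-\Phi(n)\big).\tag{5}$$

Sums that involve $t_j(n)$ run over the groups used so far. By induction, $\Phi(n)$ is non-increasing and $(1+\lambda/\sigma_0^2)^{-1}\le\Phi(n)\le\varepsilon(n+1)\le\varepsilon(n)$.

**Result 1:** Under Assumptions 1 and 2, consider any channel gains and any scheme of Section II-A. Compute $\varepsilon(n)$ from the SNRs that the scheme realizes. Then, for every $n\le N$,

$$\|\boldsymbol w(n)-\boldsymbol w^*\|^2\ge\varepsilon(n)-o_P(1).\tag{6}$$

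*Proof:* The proof is given in Appendices B and C. ■

We interpret the result as follows.

- $\Phi(n)$ is the error that an ideal link would deliver in round $n$. A noisy link realizes the fraction $S(n)/(1+S(n))$ of that progress.
- The bound holds path by path. Hence, it covers powers that depend on the gradients, such as those of [1].
- For full batches, $\Phi(n)=\phi(\varepsilon(n))$, where $\phi(x)=1/(1+\lambda\mathcal I(x))$ is the state evolution of Bayes AMP. Let $\varepsilon^*$ be its largest fixed point in $[0,1]$. When $\varepsilon(n)>\varepsilon^*$,

$$\frac{\varepsilon(n+1)-\varepsilon^*}{\varepsilon(n)-\varepsilon^*}=\frac{1+\varrho(n)S(n)}{1+S(n)},\qquad \varrho(n)=\frac{\phi(\varepsilon(n))-\varepsilon^*}{\varepsilon(n)-\varepsilon^*}.\tag{7}$$

This is the counterpart of the contraction factor in [1]. The channel affects the speed of the curve but not its floor, since $\varepsilon(n)\to\varepsilon^*$ whenever $\sum_nS(n)/(1+S(n))=\infty$.

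## IV. Offset-Corrected Descent

The offset-corrected descent algorithm (OCDA) takes target SNRs $S(n)\ge0$ as input. Each group keeps its latest coefficients $\boldsymbol u_j$ and a vector of prediction offsets $\boldsymbol\mu_j$. These vectors and $\boldsymbol w(0)$ start at zero. In round $n$, the following is computed for every group in use, with $\psi$ applied entrywise:

$$\boldsymbol u_j(n)=\psi\big(\boldsymbol\tau_j,\boldsymbol X_j\boldsymbol w(n)-\boldsymbol\mu_j(n);\varepsilon(n)\big),\qquad \boldsymbol b_j(n)=\frac{\boldsymbol X_j^T\boldsymbol u_j(n)}{M}+\lambda_j\mathcal I(\varepsilon(n))\,\boldsymbol w(n).\tag{8}$$

Device $k$ forms

$$\boldsymbol g_k(n)=\frac{\boldsymbol w(n)}K-\Phi(n)\sum_{j\text{ of device }k}\boldsymbol b_j(t_j(n)).\tag{9}$$

It transmits $\boldsymbol s_k(n)=\sqrt{\gamma(n)}\,\boldsymbol g_k(n)/h_k(n)$, where $\gamma(n)=M\sigma^2S(n)/(\varepsilon(n)-\Phi(n))$. With $\eta(n)=S(n)/(1+S(n))$, the updates are

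$$\boldsymbol w(n+1)=\boldsymbol w(n)-\frac{\eta(n)}{\sqrt{\gamma(n)}}\boldsymbol r(n),\qquad \boldsymbol\mu_j(n+1)=(1-\eta(n))\boldsymbol\mu_j(n)+\eta(n)\Phi(n)\boldsymbol u_j(t_j(n)).\tag{10}$$

If $S(n)=0$ or $\varepsilon(n)=\Phi(n)$, the devices are silent and the model and offsets stay unchanged.

The radio interface is the channel inversion used in [1]. For full batches, $\sum_k\boldsymbol g_k(n)$ is a scaled gradient of a ridge-regularized, smoothed negative log-likelihood in which the predictions are shifted by the offsets. No knowledge of future gains or targets is needed.

**Result 2:** Under Assumptions 1 and 2, fix any targets, any gains, and any assignment of the groups to the devices. The received SNR of OCDA in round $n$ is at most $S(n)+o_P(1)$, and $\|\boldsymbol w(n)-\boldsymbol w^*\|^2\simeq\varepsilon(n)$ for all $n\le N$.

*Proof:* The proof is given in Appendix D. ■

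Results 1 and 2 together show that (5) is the optimal learning curve. We now turn to the transmit energy. Let $H(n)=\sum_kh_k^2(n)$. By the Cauchy–Schwarz inequality,

$$\sum_k\|\boldsymbol s_k(n)\|^2\ge M\sigma^2S(n)/H(n).\tag{11}$$

We call the devices *cooperative* if each can form $\sum_k\boldsymbol g_k(n)$. This holds, for example, when they have copies of one dataset, as in the case of zero batch variance in [1]. Cooperative devices run OCDA with equality in (11) by transmitting the aggregate with amplitudes proportional to $h_k(n)$.

Let $E_{\rm tot}$ be the energy summed over all devices and rounds. For full batches and a target error $\bar\varepsilon\in(\varepsilon^*,1)$, let $\mathcal E_N$ be the minimum of $\sum_{n<N}S(n)$ subject to $\varepsilon(N)\le\bar\varepsilon$.

**Result 3:** Suppose that Assumptions 1 and 2 hold, the batches are full, and $H(n)=H$.

a) If $E_{\rm tot}\le cM\sigma^2/H$ for a constant $c<\mathcal E_N$, the error of any scheme exceeds $\bar\varepsilon$ with probability tending to one. For cooperative devices and finite $\mathcal E_N$, OCDA attains error $\bar\varepsilon+o_P(1)$ with $E_{\rm tot}=(\mathcal E_N+o_P(1))M\sigma^2/H$.

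b) If $\phi$ is continuously differentiable, then, as $N\to\infty$,

$$\mathcal E_N=\int_{\bar\varepsilon}^1\frac{dx}{x-\phi(x)}+\frac{1+o(1)}{2N}\left(\int_{\bar\varepsilon}^1\frac{\sqrt{1+\phi'(x)}}{x-\phi(x)}\,dx\right)^2.\tag{12}$$

*Proof:* The proof is given in Appendix E. ■

The first term is the energy needed without a deadline. The second is the price of finishing in $N$ rounds.

Under fading, causal power control reduces to a scalar dynamic program. For a price of energy $\vartheta>0$ and $x\in[\varepsilon^*,1]$, let $U_N(x)=x$ and

$$U_n(x)=\mathbb E_H\left[\min_{S\ge0}\left\{\frac{\vartheta S}H+U_{n+1}\!\left(\frac{x+S\phi(x)}{1+S}\right)\right\}\right].\tag{13}$$

**Result 4:** Suppose that Assumptions 1 and 2 hold and the batches are full. Let the gains be independent and identically distributed across rounds, and independent of all else. Every scheme that does not use future gains satisfies

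$$\liminf_{M\to\infty}\mathbb E\left[\|\boldsymbol w(N)-\boldsymbol w^*\|^2+\vartheta E_{\rm tot}/(M\sigma^2)\right]\ge U_0(1).$$

For cooperative devices, this value is attained.

*Proof:* The proof is given in Appendix E. ■

**Result 5:** Under Assumptions 1 and 2, let the devices hold disjoint datasets of equal size and use full batches. In every non-silent round, the energy of OCDA divided by the bound (11) converges in probability to

$$\left(1+\frac{(K-1)\Phi(n)(1-\Phi(n))}{\varepsilon(n)-\Phi(n)}\right)\frac{H(n)}{K^2}\sum_k\frac1{h_k^2(n)}.\tag{14}$$

*Proof:* The proof is given in Appendix D. ■

## V. Illustration for Linear Regression

Let the total label noise have variance $\sigma_\tau^2$. Then $\mathcal I(x)=1/(x+\sigma_\tau^2)$. The floor $\varepsilon^*$ is the positive root of $x^2+(\sigma_\tau^2+\lambda-1)x-\sigma_\tau^2$. Denote the negative root by $\varepsilon_-$. The first term in (12) equals

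$$A\ln\frac{1-\varepsilon^*}{\bar\varepsilon-\varepsilon^*}-(A-1)\ln\frac{1-\varepsilon_-}{\bar\varepsilon-\varepsilon_-},\qquad A=\frac{\varepsilon^*+\sigma_\tau^2+\lambda}{\varepsilon^*-\varepsilon_-}.\tag{15}$$

The first logarithm alone is the Shannon limit for conveying a finished estimate whose error is $\varepsilon^*$. Near the floor, learning from gradients costs $A$ times as much. For $\sigma_\tau^2=0.01$, $A$ is $1.11$, $1.96$, and $5.52$ at $\lambda=10$, $2$, and $1$, respectively.

For disjoint datasets, we have $\Phi(n)\le2\varepsilon(n)/\lambda$ as long as $\varepsilon(n)\ge\sigma_\tau^2$. With equal gains and $\lambda>2$, the factor (14) is then at most $1+2(K-1)/(\lambda-2)$. Hence, for $\lambda\ge2K$ and $\bar\varepsilon\ge\sigma_\tau^2$, OCDA is within about 3 dB of the least energy of any scheme.

## VI. Conclusions

For high-dimensional generalized linear models with Gaussian features, the recursion (5) gives the optimal error of over-the-air gradient schemes at given received SNRs. Uncoded transmission with prediction offsets attains it. For cooperative devices and full batches, it also yields the minimum energy and the optimal causal power control.

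We have not determined the exact transmit energy for disjoint datasets. There, the factor (14) grows near the error floor and when the gains are unequal. Local model updates, correlated features, and horizons that grow with $M$ are also outside our analysis.

## Appendix

### A. Proof of Lemma 1

Differentiating (3) gives $\psi_\varepsilon=\mathbb E[Y_\varepsilon\mid\tau,B_{1-\varepsilon}]$, where $Y_\varepsilon=(y-B_{1-\varepsilon})/(\varepsilon+\sigma_0^2)$. By the Markov property, we may equally condition on $\tau$ and the path up to time $1-\varepsilon$.

Given $(y,\tau)$, the path is a Brownian bridge, so $Y_\varepsilon$ is a martingale as $\varepsilon$ decreases. Hence, so is $\psi_\varepsilon$. This proves the first identity and the monotonicity. Jensen's inequality gives the upper bound, and dominated convergence gives continuity.

The other identities follow from $\mathbb E[\psi_\varepsilon\mid B_{1-\varepsilon}]=0$ and $\mathbb E[B_1-B_{1-\varepsilon}\mid y,\tau,B_{1-\varepsilon}]=\varepsilon Y_\varepsilon$.

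### B. Gaussian Conditioning

Orthonormalize $\boldsymbol w(0),\boldsymbol w(1),\ldots$ to get $\boldsymbol v_0,\boldsymbol v_1,\ldots$, and let $V_n=\operatorname{span}(\boldsymbol v_0,\ldots,\boldsymbol v_n)$. Number the gradient evaluations in time order. Evaluation $\ell$ concerns group $j_\ell$ in round $n_\ell$. Orthonormalize the coefficient vectors within each group to get unit vectors $\boldsymbol p_\ell$.

If a vector adds no new dimension, the party that chose it supplies an arbitrary new direction. This only enlarges the history. We may therefore regard the responses as $\boldsymbol X_j\boldsymbol v_n$ and $\boldsymbol X_{j_\ell}^T\boldsymbol p_\ell$.

Orthonormalize $\boldsymbol w^*,\boldsymbol v_0,\boldsymbol v_1,\ldots$ in the same way to get $\boldsymbol q_{-1}=\boldsymbol w^*,\boldsymbol q_0,\boldsymbol q_1,\ldots$. First reveal $\boldsymbol w^*$, the vectors $\boldsymbol\zeta_{j,-1}=\boldsymbol X_j\boldsymbol w^*$, and all $y_i$ and $\tau_i$. Then reveal $\boldsymbol X_j\boldsymbol q_n$ and $\boldsymbol X_{j_\ell}^T\boldsymbol p_\ell$ in time order.

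At each stage, the part of $\boldsymbol X_j$ that is orthogonal on both sides to the queried vectors is conditionally standard Gaussian [13]. Hence, on an enlarged probability space, there are standard Gaussian vectors $\boldsymbol\zeta_{j,n}$ and $\boldsymbol\xi_\ell$, each independent of all that precedes it, such that

$$\boldsymbol X_j\boldsymbol q_n=\boldsymbol\zeta_{j,n}+\sum_{\ell:\,j_\ell=j,\,n_\ell<n}\big(\boldsymbol\xi_\ell^T\boldsymbol q_n-\boldsymbol\zeta_{j,n}^T\boldsymbol p_\ell\big)\boldsymbol p_\ell,\tag{16}$$

$$\boldsymbol X_{j_\ell}^T\boldsymbol p_\ell=\boldsymbol\xi_\ell+\sum_{s=-1}^{n_\ell}\big(\boldsymbol\zeta_{j_\ell,s}^T\boldsymbol p_\ell-\boldsymbol\xi_\ell^T\boldsymbol q_s\big)\boldsymbol q_s.\tag{17}$$

Let $\boldsymbol Z_j=\sum_s\boldsymbol\zeta_{j,s}\boldsymbol q_s^T$ and $\boldsymbol\Xi_j=\sum_{\ell:j_\ell=j}\boldsymbol\xi_\ell\boldsymbol p_\ell^T$. The inner product of a fresh Gaussian vector with an earlier unit vector is $O_P(1)$. Thus, for $\boldsymbol w$ and $\boldsymbol u$ in the spans of the queried vectors,

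$$\boldsymbol X_j\boldsymbol w=\boldsymbol Z_j\boldsymbol w+\boldsymbol\Xi_j^T\boldsymbol w+O_P(\|\boldsymbol w\|),\qquad \boldsymbol X_j^T\boldsymbol u=\boldsymbol\Xi_j\boldsymbol u+\boldsymbol Z_j^T\boldsymbol u+O_P(\|\boldsymbol u\|).\tag{18}$$

The rows of $(\boldsymbol\tau_j,\boldsymbol\zeta_{j,-1},\boldsymbol\zeta_{j,0},\ldots)$ are independent and identically distributed. We use the uniform law of large numbers (ULLN): row averages of a function that is continuous in a parameter, with an integrable envelope, converge uniformly over compact parameter sets [15]. The parameter may therefore depend on the data. Assumption 2 supplies the envelopes.

### C. Proof of Result 1

Define

$$\omega_n=\boldsymbol v_n^T\boldsymbol w^*,\qquad \boldsymbol w_n^\perp=\boldsymbol w^*-\sum_{s\le n}\omega_s\boldsymbol v_s,\qquad d_n=\|\boldsymbol w_n^\perp\|^2,\qquad c_\ell=\frac{\boldsymbol p_\ell^T\boldsymbol Z_{j_\ell}\boldsymbol w^\perp_{n_\ell}}{\sqrt M\,d_{n_\ell}},$$

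with $d_{-1}=1$. Since $\boldsymbol w(n)\in V_n$, it suffices to prove that $d_n\ge\varepsilon(n)-o_P(1)$. Let $d_{\min}=1/(2+2\lambda/\sigma_0^2)$, so that $\varepsilon(n)\ge2d_{\min}$.

*(a) Signal content of the gradients:* The quantity $c_\ell$ measures how strongly gradient $\ell$ points along $\boldsymbol w^*$.

**Lemma 2:** On the event $d_n\ge d_{\min}$, every group $j$ satisfies

$$\sum_{\ell:\,j_\ell=j,\,n_\ell\le n}c_\ell^2\le\lambda_j\mathcal I(d_n)+o_P(1).$$

*Proof:* We drop the index $j$ and let $R$ be the number of terms in the sum. Put $\boldsymbol z=\boldsymbol Z\boldsymbol w^*$, $\boldsymbol a_s=\boldsymbol Z\boldsymbol v_s$, $\boldsymbol m_s=\sum_{t\le s}\omega_t\boldsymbol a_t$, and $\kappa_\ell=\boldsymbol p_\ell^T\boldsymbol z$. Then $\boldsymbol Z\boldsymbol w_s^\perp=\boldsymbol z-\boldsymbol m_s$. Expanding $\boldsymbol v_s$ along $\boldsymbol w_{s-1}^\perp$ and $\boldsymbol q_s$ gives

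$$\boldsymbol a_s=\frac{\omega_s}{d_{s-1}}(\boldsymbol z-\boldsymbol m_{s-1})+\sqrt{\frac{d_s}{d_{s-1}}}\,\boldsymbol\zeta_s.\tag{19}$$

Let $\Pi_\ell^\perp$ project onto the orthogonal complement of $\boldsymbol w^*$ and $V_{n_\ell}$. From (17),

$$\boldsymbol X^T\boldsymbol p_\ell=\Pi_\ell^\perp\boldsymbol\xi_\ell+\sum_{s\le n_\ell}(\boldsymbol a_s^T\boldsymbol p_\ell)\boldsymbol v_s+\sqrt M\,c_\ell\,\boldsymbol w^\perp_{n_\ell}.\tag{20}$$

By (16), $\boldsymbol X\boldsymbol v_s$ and $\boldsymbol a_s$ differ only along the earlier $\boldsymbol p_\ell$. In those directions, $\boldsymbol X\boldsymbol v_s$ is determined by the earlier gradients.

Condition on $\boldsymbol w^*$, the seed, the channel noise, all $\boldsymbol\xi_\ell$, and the labels and $\boldsymbol\zeta$-vectors of the other groups. The history is then a function of $\boldsymbol\tau$ and of the $\boldsymbol a_s$ and $\kappa_\ell$ observed so far. So are the next choices of $\omega_s$ and $\boldsymbol p_\ell$.

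If a choice would give $d_s<d_{\min}$, set $\omega_s$ and all later $\omega_t$ to zero, and continue with arbitrary orthonormal $\boldsymbol p_\ell$. This changes nothing on the event of the lemma.

Let $\boldsymbol P$ have the columns $\boldsymbol p_\ell$. If all choices were fixed in advance, the density of $(\boldsymbol a_0,\ldots,\boldsymbol a_n,\boldsymbol y,\boldsymbol\tau,\boldsymbol\kappa)$ would be

$$\prod_s\mathcal N(\boldsymbol a_s;\boldsymbol 0,\boldsymbol I)\cdot\mathcal N\big(\boldsymbol y;\boldsymbol m_n,(d_n+\sigma_0^2)\boldsymbol I\big)\prod_iQ(\tau_i\mid y_i)\cdot\mathcal N(\boldsymbol\kappa;\boldsymbol P^T\hat{\boldsymbol z},\varsigma\boldsymbol I),\tag{21}$$

where

$$\hat{\boldsymbol z}=\boldsymbol m_n+\frac{d_n(\boldsymbol y-\boldsymbol m_n)}{d_n+\sigma_0^2},\qquad \varsigma=\frac{d_n\sigma_0^2}{d_n+\sigma_0^2}.$$

The formula also holds for adaptive choices. Indeed, given $(\boldsymbol y,\boldsymbol\tau)$, the vector $\boldsymbol z$ is Gaussian, and each observation is a linear Gaussian measurement of it chosen from earlier observations. By induction, each conditional density equals that of the experiment with the choices frozen.

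Let $\mathbb P'$ be the law obtained when the $\kappa_\ell$ are replaced by independent Gaussians of variance $D$. This changes only the last factor of (21). Hence, the likelihood ratio is

$$\mathcal L=\frac{\mathcal N(\boldsymbol\kappa;\boldsymbol P^T\hat{\boldsymbol z},\varsigma\boldsymbol I)}{\mathcal N(\boldsymbol\kappa;\boldsymbol 0,D\boldsymbol I)}.$$

Under the true law $\mathbb P$, we have $\|\boldsymbol\kappa\|\le\|\boldsymbol z\|\le2\sqrt D$ with probability tending to one. Also, $\varsigma$ is bounded above and away from zero. Thus, $\mathcal L\le CD^{R/2}$ with probability tending to one. Moreover, $\mathbb P(\mathcal L<1/D)\le1/D$. The numerator of $\mathcal L$ is therefore at least polynomially small, which gives

$$\boldsymbol P^T(\boldsymbol z-\hat{\boldsymbol z})=O_P(\sqrt{\ln D}).\tag{22}$$

Let $\boldsymbol\psi=\psi(\boldsymbol\tau,\boldsymbol m_n;d_n)$ and $\tilde{\boldsymbol y}=\boldsymbol y-\boldsymbol m_n-(d_n+\sigma_0^2)\boldsymbol\psi$. Under $\mathbb P'$, given $\boldsymbol\tau$, $\boldsymbol\kappa$, and the $\boldsymbol a_s$, the entries of $\tilde{\boldsymbol y}$ are independent and centered. Each $y_i$ is marginally Gaussian with variance $1+\sigma_0^2$. The Marcinkiewicz–Zygmund inequality gives, for every integer $k\ge1$,

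$$\mathbb E'\big[(\boldsymbol p_\ell^T\tilde{\boldsymbol y})^{2k}\big]\le C_k\sum_i\mathbb E'[\tilde y_i^{2k}]\le C_k'D.$$

Thus, $\mathbb P'(|\boldsymbol p_\ell^T\tilde{\boldsymbol y}|>a\sqrt D)=O(D^{1-k})$ for each $a>0$. Taking $k>1+R/2$ and using the upper bound on $\mathcal L$, we get

$$\boldsymbol p_\ell^T\tilde{\boldsymbol y}=o_P(\sqrt D)\quad\text{under }\mathbb P.\tag{23}$$

Next, (19) implies

$$\frac{\boldsymbol z-\boldsymbol m_s}{d_s}=\frac{\boldsymbol z-\boldsymbol m_{s-1}}{d_{s-1}}-\frac{\omega_s\boldsymbol\zeta_s}{\sqrt{d_sd_{s-1}}}.$$

For $s>n_\ell$, the vector $\boldsymbol\zeta_s$ is independent of $\boldsymbol p_\ell$. Combining this with (22) and (23) yields

$$\sqrt M\,c_\ell=\boldsymbol p_\ell^T(\boldsymbol z-\boldsymbol m_n)/d_n+O_P(1)=\boldsymbol p_\ell^T\boldsymbol\psi+o_P(\sqrt M).$$

Finally, $\boldsymbol m_n=(1-d_n)\boldsymbol z+\sqrt{d_n(1-d_n)}\sum_{s=0}^ne_s\boldsymbol\zeta_s$ for a unit vector $(e_s)$. For fixed $d_n$ and $(e_s)$, an entry of $(\boldsymbol m_n,\boldsymbol\tau)$ has the law of $(B_{1-d_n},\tau)$. The ULLN gives $\|\boldsymbol\psi\|^2/M\simeq\lambda_j\mathcal I(d_n)$. Bessel's inequality completes the proof. ■

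*(b) What the devices know:* We build a growing subspace, starting from $W_{-1}=\{\boldsymbol 0\}$. In round $n$, first adjoin a unit vector $\boldsymbol f_n\perp W_{n-1}$, determined by the history, so that the subspace contains $\boldsymbol v_n$. For each gradient $\ell$ of the round, then adjoin the unit vector $\boldsymbol e_\ell$ along its component outside the current subspace. This component is almost surely nonzero by (17).

Call the result $W_n$. Let $\Pi_n$ be the projection onto it, and put $\Delta_n=\|\boldsymbol w^*-\Pi_n\boldsymbol w^*\|^2$ and $\Delta_{-1}=1$.

Given the history, the law of $(\boldsymbol w^*,\{\boldsymbol X_j\})$ is invariant under the map to $(\boldsymbol O\boldsymbol w^*,\{\boldsymbol X_j\boldsymbol O^T\})$, for every orthogonal $\boldsymbol O$ that fixes the current subspace pointwise. This follows by induction. The maps leave labels and predictions unchanged, and they rotate a new gradient by $\boldsymbol O$. So $\boldsymbol e_\ell$ is conditionally uniform on the unit sphere of the orthogonal complement. After the gradient is observed, invariance persists under the maps that also fix $\boldsymbol e_\ell$.

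This has two consequences.

- The direction of $\boldsymbol w^*-\Pi_n\boldsymbol w^*$ is conditionally uniform in $W_n^\perp$. Hence, this vector has inner product $o_P(1)$ with $\boldsymbol f_{n+1}$ and with $\boldsymbol v_{n+1}$.
- Give $\boldsymbol e_\ell$ an independent random length, and add an independent Gaussian component in the subspace that preceded it. This produces a Gaussian vector $\boldsymbol\chi_\ell\simeq\boldsymbol e_\ell$ with covariance $\boldsymbol I/M$. It is independent of the earlier history and of the earlier $\boldsymbol\chi$-vectors.

With $\beta_\ell=\boldsymbol e_\ell^T\boldsymbol w^*$, we obtain

$$\sum_{n_\ell=t}\beta_\ell^2\simeq\Delta_{t-1}-\Delta_t,\qquad d_{n+1}\simeq\Delta_n+\Big\|\sum_{n_\ell\le n}\beta_\ell\boldsymbol\chi_\ell-\sum_{s\le n+1}\omega_s\boldsymbol v_s\Big\|^2.\tag{24}$$

We now evaluate $\Delta_n$ on the event $d_n\ge d_{\min}$. Let $\boldsymbol c=(c_\ell)_{n_\ell\le n}$, which is $O_P(1)$ by Lemma 2. By (20), $W_n$ is spanned by the $\boldsymbol f_s$ and the vectors

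$$\tilde{\boldsymbol b}_\ell=c_\ell\boldsymbol w^*+\Pi_\ell^\perp\boldsymbol\xi_\ell/\sqrt M\simeq c_\ell\boldsymbol w^*+\boldsymbol\xi_\ell/\sqrt M.$$

If $n_\ell<s$, then $\boldsymbol f_s^T\tilde{\boldsymbol b}_\ell=0$. Otherwise, $\boldsymbol f_s^T\tilde{\boldsymbol b}_\ell\simeq0$, because $\boldsymbol f_s^T\boldsymbol w^*\simeq0$ and $\boldsymbol\xi_\ell$ is independent of $\boldsymbol f_s$.

Up to $o_P(1)$, the Gram matrix of these vectors is therefore $\operatorname{diag}(\boldsymbol I,\boldsymbol I+\boldsymbol c\boldsymbol c^T)$, and their inner products with $\boldsymbol w^*$ are $(\boldsymbol 0,\boldsymbol c)$. Applying Lemma 2 to each group at round $t_j(n)$ gives

$$\Delta_n\simeq\frac1{1+\|\boldsymbol c\|^2}\ge\frac1{1+\sum_j\lambda_j\mathcal I(d_{t_j(n)})}-o_P(1).\tag{25}$$

*(c) What the channel conveys:* Fix $n$, and let $\pi_t=\prod_{s=t}^n(1+S(s))^{-1}$ and $\pi_{n+1}=1$.

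**Lemma 3:** For fixed numbers $\beta_\ell$ and any function $\hat{\boldsymbol w}$ of the seed and $\boldsymbol r(0),\ldots,\boldsymbol r(n)$,

$$\Big\|\sum_{n_\ell\le n}\beta_\ell\boldsymbol\chi_\ell-\hat{\boldsymbol w}\Big\|^2\ge\sum_{n_\ell\le n}\beta_\ell^2\,\pi_{n_\ell}-o_P(1).$$

*Proof:* Say that a set has *size* $a$ if its volume equals that of a ball of radius $\sqrt a$. Call $\boldsymbol x$ *$a$-spread given $Y$* if, for each $a'<a$, we have $\mathbb P(\boldsymbol x\in\mathcal B(Y))\to0$ for all measurable families of sets $\mathcal B(Y)$ of size at most $a'$. We prove two rules. The first is a form of the entropy power inequality, whose proof by rearrangement follows the idea of [16].

*Rule 1: If $\boldsymbol x$ is $a$-spread given $Y$, and $\boldsymbol\chi$ is Gaussian with covariance $\boldsymbol I/M$ and independent of $(\boldsymbol x,Y)$, then $\boldsymbol x+\beta\boldsymbol\chi$ is $(a+\beta^2)$-spread.*

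Let $\mathcal B$ have size at most $a'<a+\beta^2$. If $a=0$, the claim follows because a centered ball maximizes Gaussian measure among sets of given volume. Otherwise, choose $a''$ with $\max(a'-\beta^2,0)<a''<a$. Fix $\delta>0$, and let $\mathcal B'=\{\boldsymbol x':\mathbb P(\boldsymbol x'+\beta\boldsymbol\chi\in\mathcal B\mid Y)\ge\delta\}$.

Suppose that $\mathcal B'$ has a subset of size $a''$. A uniform point of this subset, plus $\beta\boldsymbol\chi$, lies in $\mathcal B$ with probability at least $\delta$. By the Riesz rearrangement inequality [17, Thm. 3.7], this probability does not decrease when both sets are replaced by centered balls of the same volumes. For balls, it tends to zero because $a''+\beta^2>a'$.

Hence, $\mathcal B'$ has size below $a''$ for all large $M$, uniformly in $Y$. Therefore,

$$\mathbb P(\boldsymbol x+\beta\boldsymbol\chi\in\mathcal B)\le\delta+\mathbb P(\boldsymbol x\in\mathcal B')=\delta+o(1).$$

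*Rule 2: Let $\boldsymbol x$ be $a$-spread given $Y$. Let $\boldsymbol r=\boldsymbol s+\boldsymbol\rho$, where $\|\boldsymbol s\|^2\le M\sigma^2\bar S$ and the noise is independent of $(\boldsymbol x,Y,\boldsymbol s)$. Then $\boldsymbol x$ is $a/(1+\bar S)$-spread given $(Y,\boldsymbol r)$.*

Let $q(\boldsymbol r)=\mathcal N(\boldsymbol r;\boldsymbol 0,\sigma^2(1+\bar S)\boldsymbol I)$ and $T=(1+\bar S)^{M/2}e^{\delta M}$. By concentration of $\|\boldsymbol\rho\|^2$ and $\boldsymbol s^T\boldsymbol\rho$, we have $\mathcal N(\boldsymbol r;\boldsymbol s,\sigma^2\boldsymbol I)\le Tq(\boldsymbol r)$ with probability tending to one.

Let $\mathcal B(Y,\boldsymbol r)$ have size at most $a'<a/(1+\bar S)$. Define

$$\mathcal B'(Y)=\Big\{\boldsymbol x':\int\mathbb 1\{\boldsymbol x'\in\mathcal B(Y,\boldsymbol r)\}\,q(\boldsymbol r)\,d\boldsymbol r\ge e^{-\delta M}/T\Big\}.$$

By Markov's inequality, its size is at most $a'(1+\bar S)e^{4\delta}$. This is below $a$ for small $\delta$. Hence,

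$$\mathbb P(\boldsymbol x\in\mathcal B)\le\mathbb P(\boldsymbol x\in\mathcal B')+e^{-\delta M}+o(1)\to0.$$

Suppose now that $S(t)\le\bar S_t$ for constants $\bar S_t\in[0,\infty]$. In each round, apply Rule 1 to the new vectors $\boldsymbol\chi_\ell$ and then Rule 2 to $\boldsymbol r(t)$. Rule 2 is vacuous if $\bar S_t=\infty$. Taking a ball around $\hat{\boldsymbol w}$ proves the lemma with $\bar S_t$ in place of $S(t)$.

For general SNRs, replace the noiseless received signal by zero whenever $S(t)>\bar S_t$. This preserves the independence properties, and it changes nothing on the event that all thresholds are respected. A union bound over a fine finite grid of the values $(1+\bar S_t)^{-1}\in[0,1]$ completes the proof. ■

*(d) Induction:* We have $d_0\simeq1=\varepsilon(0)$. Suppose that $d_t\ge\varepsilon(t)-o_P(1)$ for $t\le n$. Then $d_n\ge d_{\min}$ with probability tending to one. By (25) and Lemma 1, $\Delta_t\ge\Phi(t)-o_P(1)$ for $t\le n$.

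Apply Lemma 3 with $\hat{\boldsymbol w}=\sum_{s\le n+1}\omega_s\boldsymbol v_s$, first for fixed $(\beta_\ell)$ and $(\omega_s)$. Both vectors range over unit balls of fixed dimension, and both sides of the lemma are Lipschitz in them with $O_P(1)$ constants. A finite net therefore extends the bound to their actual, random values. From (24),

$$d_{n+1}\ge\Delta_n+\sum_{t\le n}(\Delta_{t-1}-\Delta_t)\pi_t-o_P(1)=\pi_0+\sum_{t\le n}(\pi_{t+1}-\pi_t)\Delta_t-o_P(1).$$

The weights $\pi_{t+1}-\pi_t$ are non-negative. Unrolling (5) gives $\varepsilon(n+1)=\pi_0+\sum_{t\le n}(\pi_{t+1}-\pi_t)\Phi(t)$. Hence, $d_{n+1}\ge\varepsilon(n+1)-o_P(1)$.

### D. Proofs of Results 2 and 5

We show by induction that $\|\boldsymbol\mu_j(n)\|=O_P(\sqrt M)$ and

$$\boldsymbol w(n)\simeq(1-\varepsilon(n))\boldsymbol w^*+\frac1M\sum_j\boldsymbol\Xi_j\boldsymbol\mu_j(n)+\tilde{\boldsymbol\rho}(n),\tag{26}$$

$$\boldsymbol w(s)^T\boldsymbol w(n)\simeq1-\varepsilon(s),\qquad s\le n.\tag{27}$$

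Here, $\tilde{\boldsymbol\rho}(n)$ is a combination of the vectors $\boldsymbol\rho(t)/\sqrt M$, $t<n$, with bounded deterministic coefficients. The statements hold for $n=0$. Assume that they hold up to $n$.

The vectors $\boldsymbol w^*$, $\boldsymbol\xi_\ell/\sqrt M$, and $\boldsymbol\rho(t)/(\sigma\sqrt M)$ are asymptotically orthonormal. So, for $t\le n$, (26) gives $\boldsymbol w(t)^T\boldsymbol w^*\simeq1-\varepsilon(t)$ and $\boldsymbol\Xi_j^T\boldsymbol w(t)=\boldsymbol\mu_j(t)+o_P(\sqrt M)$. The offset thus cancels the second term in the first identity of (18). By the Lipschitz property,

$$\boldsymbol u_j(t)=\psi\big(\boldsymbol\tau_j,\boldsymbol Z_j\boldsymbol w(t);\varepsilon(t)\big)+o_P(\sqrt M).$$

By (27), the Gram matrix of $\boldsymbol w(0),\ldots,\boldsymbol w(n),\boldsymbol w^*$ tends to the covariance matrix of $B_{1-\varepsilon(0)},\ldots,B_{1-\varepsilon(n)},B_1$. For rounds $s\le t\le n$ in which group $j$ is used, the ULLN and Lemma 1 give

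$$\frac{\boldsymbol u_j(s)^T\boldsymbol u_j(t)}M\simeq\lambda_j\mathcal I(\varepsilon(s)),\qquad \frac{\boldsymbol Z_j^T\boldsymbol u_j(t)}M\simeq\lambda_j\mathcal I(\varepsilon(t))\big(\boldsymbol w^*-\boldsymbol w(t)\big).\tag{28}$$

In the second relation, the components along $\boldsymbol w(t)$ and $\boldsymbol w^*$ follow from the last two identities of Lemma 1. Every direction orthogonal to both contributes an independent centered Gaussian factor. Substituting in (18) and (8), we get

$$\boldsymbol b_j(t)\simeq\lambda_j\mathcal I(\varepsilon(t))\,\boldsymbol w^*+\boldsymbol\Xi_j\boldsymbol u_j(t)/M.\tag{29}$$

Let $\boldsymbol b(n)=\sum_j\boldsymbol b_j(t_j(n))$ and $\hat{\boldsymbol w}(n)=\Phi(n)\boldsymbol b(n)$. For $s\le n$, (28) and (29) imply

$$\boldsymbol b(s)^T\boldsymbol w^*\simeq J(s),\qquad \boldsymbol b(s)^T\boldsymbol b(n)\simeq J(s)(1+J(n)).$$

Hence, $\boldsymbol w^*-\hat{\boldsymbol w}(n)$ has limiting squared norm $\Phi(n)$. It is asymptotically orthogonal to every $\boldsymbol b(s)$, $s\le n$, and to the normalized noise vectors. It is therefore asymptotically orthogonal to $\hat{\boldsymbol w}(n)$ and to $\boldsymbol w(0),\ldots,\boldsymbol w(n)$. By (27), $\boldsymbol w^*-\boldsymbol w(n)$ is also asymptotically orthogonal to $\boldsymbol w(0),\ldots,\boldsymbol w(n)$.

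It follows that $\sum_k\boldsymbol g_k(n)=\boldsymbol w(n)-\hat{\boldsymbol w}(n)$ is asymptotically orthogonal to $\boldsymbol w(0),\ldots,\boldsymbol w(n)$, with limiting squared norm $\varepsilon(n)-\Phi(n)$. This proves the claim about the SNR.

In a silent round, nothing changes and $\varepsilon(n+1)=\varepsilon(n)$. Otherwise,

$$\boldsymbol w(n+1)=(1-\eta(n))\boldsymbol w(n)+\eta(n)\hat{\boldsymbol w}(n)-\eta(n)\boldsymbol\rho(n)/\sqrt{\gamma(n)}.$$

Together with (10) and (29), this yields (26) for $n+1$. The bound on the offsets follows from (28). The step $\boldsymbol w(n+1)-\boldsymbol w(n)$ is asymptotically orthogonal to the earlier models, and its limiting squared norm is

$$\eta^2(n)\big(\varepsilon(n)-\Phi(n)\big)\big(1+1/S(n)\big)=\varepsilon(n)-\varepsilon(n+1).$$

This yields (27) for $n+1$. Finally, (26) and (27) give $\|\boldsymbol w(n)-\boldsymbol w^*\|^2\simeq\varepsilon(n)$, which proves Result 2.

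For Result 5, each device has one group, with $\lambda_k=\lambda/K$. By (29),

$$K\boldsymbol g_k(n)\simeq\sum_{k'}\boldsymbol g_{k'}(n)-\frac{\Phi(n)}M\Big(K\boldsymbol\Xi_k\boldsymbol u_k(n)-\sum_{k'}\boldsymbol\Xi_{k'}\boldsymbol u_{k'}(n)\Big).$$

The last term has limiting squared norm $(K-1)\Phi^2(n)J(n)=(K-1)\Phi(n)(1-\Phi(n))$. By (26), (28), and (29), the inner product of $\sum_{k'}\boldsymbol g_{k'}(n)$ with $\boldsymbol\Xi_k\boldsymbol u_k(n)/M$ has the same limit for every $k$. The cross term therefore vanishes. Substituting in $\sum_k\gamma(n)\|\boldsymbol g_k(n)\|^2/h_k^2(n)$ gives (14).

### E. Proofs of Results 3 and 4

*Result 3a:* By (11), the energy constraint implies $\sum_nS(n)\le c$. On this compact set, the continuous function $\varepsilon(N)$ has a minimum that exceeds $\bar\varepsilon$. Result 1 gives the first claim. Result 2, with equality in (11), gives the second.

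*Result 3b:* We may assume that $\varepsilon(N)=\bar\varepsilon$. Let $f(x)=x-\phi(x)$, which is positive on $[\bar\varepsilon,1]$, and let $\delta_n=\varepsilon(n)-\varepsilon(n+1)$. Then $S(n)=\delta_n/(f(\varepsilon(n))-\delta_n)$. Since $\phi$ is non-decreasing,

$$\int_{\varepsilon(n+1)}^{\varepsilon(n)}\frac{dx}{f(x)}\le\int_{\varepsilon(n+1)}^{\varepsilon(n)}\frac{dx}{x-\phi(\varepsilon(n))}=\ln(1+S(n)).\tag{30}$$

A Taylor expansion gives, uniformly as $\delta_n\to0$,

$$S(n)-\int_{\varepsilon(n+1)}^{\varepsilon(n)}\frac{dx}{f(x)}=\frac{1+\phi'(\varepsilon(n))}{2f^2(\varepsilon(n))}\,\delta_n^2\,(1+o(1)).\tag{31}$$

Choose the points $\varepsilon(n)$ so that they divide $\int_{\bar\varepsilon}^1\sqrt{1+\phi'(x)}/f(x)\,dx$ into $N$ equal parts. This proves the upper bound in (12).

For an optimal sequence, that bound and (30) imply $\sum_n[S(n)-\ln(1+S(n))]=O(1/N)$. Hence, $\max_n\delta_n\to0$. Summing (31), applying the Cauchy–Schwarz inequality, and passing to the limit in the Riemann sum proves the lower bound.

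*Result 4:* The state $\varepsilon(n)$ is independent of $H(n)$. So (13) gives

$$\mathbb E[U_n(\varepsilon(n))]\le\mathbb E\big[\vartheta S(n)/H(n)+U_{n+1}(\varepsilon(n+1))\big].$$

Sum over $n$ and use (11). Result 1 applies to each sequence of gains, and $\varepsilon(N)\le1$. By bounded convergence, $\mathbb E[\|\boldsymbol w(N)-\boldsymbol w^*\|^2]\ge\mathbb E[\varepsilon(N)]-o(1)$. This proves the lower bound.

For attainability, the $U_n$ are continuous and lie in $[0,1]$. Thus, (13) has a measurable minimizer, and it satisfies $\vartheta S/H\le1$. Run OCDA with these targets. Cap the energy of each round at twice its target, and project the output onto the unit ball. With probability tending to one, neither modification has any effect. Result 2 and bounded convergence give the value $U_0(1)$.
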